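# A Converse to the Generalized Distributive Law for Interleaved Binary Linear Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A junction tree computes marginals over a linear code at a cost exponential in the branchwidth of the code. We ask whether a fixed code can have other structure that makes the problem much easier. We study this for interleaved codes, where each local kernel is an arbitrary function of the bits that several codewords (layers) carry in one position. We prove that two layers of any binary linear code of length $n$, with rate and relative distance at least $n^{-\varepsilon_0}$, can simulate every binary linear code of length $n^{\Omega(1)}$. Here $\varepsilon_0>0$ is an absolute constant. Hence, for every asymptotically good family with polynomially dense lengths, joint maximum-likelihood decoding of two codewords is NP-hard and marginalization is #P-hard, under nonuniform reductions. With $O(\log n)$ layers and signed kernels, polynomially large branchwidth alone gives the same simulation. Assuming that counting maximum cuts on $v$ vertices needs circuits of size $2^{v^{\Omega(1)}}$, marginalization with that many layers has quasi-polynomial circuits exactly when the branchwidth is polylogarithmic. The case of a single layer is left open.**

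***Index Terms*—Branchwidth, computational complexity, generalized distributive law (GDL), interleaved codes, junction tree, matroid minors, maximum-likelihood decoding, Schur product.**

## I. Introduction

THE generalized distributive law (GDL) computes the marginals of a product function by passing messages on a junction tree [1]. Pakzad and Anantharam [2] observed that, when some of the kernels are fixed in advance, they may hold structure that the graph of the problem does not show. They introduced *lifting* to find such structure offline. For a linear code, their method recovers the minimal trellis.

One would like to know whether any structure is left over. Asymptotically good codes have no small trellises [3] and no small tree realizations [4]. These results, however, restrict only one kind of algorithm, and other kinds exist.

*Example 1:* The *cut code* of a graph has one coordinate per edge, and its words are the incidence vectors of the cuts. The cut code of the $m\times m$ grid has branchwidth of order $m$, so all its tree realizations have exponential size. Nevertheless, its marginals are those of a planar Ising model, and Pfaffians compute them in polynomial time [5].

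Now take several codewords, and let the kernel at each edge depend jointly on the bits that they carry there. The junction tree algorithm still applies, with larger messages. The Pfaffian formula does not. □

In this paper, we show that, under standard complexity assumptions, no dramatic improvement on the junction tree survives such interleaving. We prove two structural theorems, both unconditional.

- Two layers of any code with rate $R$, relative distance $\delta$, and length at least $(2t/R\delta)^{c}$ simulate every code of length $t$ (Theorem 5).
- With $O(\log n)$ layers and signed kernels, so does any code of length $n$ and branchwidth at least $(2t)^{c'}$ (Theorem 7).

Here, and throughout, codes are binary and linear. The constants $c$ and $c'$ are absolute and large, and we make no attempt to optimize them. The resulting lower bounds concern worst-case kernels and allow unlimited preprocessing of the code.

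Classical hardness results for decoding let the reduction design the code [6], [7], or design it within a class such as Reed–Solomon codes [8] or codes built from sparse graphs [9]. Converses in terms of treewidth [10], [11] fix the graph but let the reduction choose all the kernels on it. The lower bounds of [12] hold for a fixed multilinear map, but only against tensor network algorithms. In our setting, the code is given, the algorithm is arbitrary, and only the symbol kernels are free.

The closest structural result is due to Nelson and van Zwam [13]. Using the announced structure theorem for matroid minors, they showed that every fixed code is a minor of some member of any asymptotically good family. This uses one layer, but it gives no polynomial bound, and a hardness reduction needs one. Polynomial bounds are known for random codes [14]. Large branchwidth forces a large grid minor [15], but a grid alone is not hard, as Example 1 shows. The idea that a second layer can buy polynomial bounds appears, for graphs, in the work of Reed and Wood [16].

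Our proof studies componentwise products of codes (see [17]). It borrows random pinning from [18] and dependent random choice from [19]. Lemma 4 is modeled on the classical device of cutting a variety down to a curve by hyperplanes.

The paper is organized as follows. Section II defines the problem, and Section III lists the known results that we use. Section IV relates two-layer simulation to products of codes. Sections V and VI prove the two theorems. Section VII derives the lower bounds, Section VIII gives examples, and Section IX concludes.

## II. Marginalization Over Interleaved Codes

Let $\mathbb F=\mathrm{GF}(2)$, and let $C\subseteq\mathbb F^E$ be a code of length $n=|E|$ and dimension $k$. An element $\omega$ of $C^\ell$ consists of $\ell$ codewords, called *layers*. Its *symbol* $\omega_j\in\mathbb F^\ell$ lists their bits at coordinate $j$.

Given kernels $X_j:\mathbb F^\ell\to\mathbb R$, the *marginalization problem* asks for

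$$\beta_i(a)=\sum_{\omega\in C^\ell:\ \omega_i=a}\ \prod_{j\in E}X_j(\omega_j),\qquad i\in E,\ a\in\mathbb F^\ell. \tag{1}$$

Up to normalization, this is the problem of [2] for the uniform measure on $C^\ell$ and the σ-fields generated by the symbols. The marginals determine the total $Z=\sum_a\beta_i(a)$. For nonnegative kernels, *maximum-likelihood (ML) decoding* asks for an $\omega$ that maximizes the product.

For $Y\subseteq E$, let $r(Y)$ be the dimension of the projection of $C$ on $Y$, and put

$$\lambda(Y)=r(Y)+r(E\setminus Y)-k .$$

Consider trees with leaf set $E$ and internal degrees 3. Each edge of such a tree splits $E$ into two sets $Y$ and $E\setminus Y$. The *branchwidth* $b$ of $C$ is the minimum, over these trees, of the largest $\lambda(Y)$ that occurs. Message passing on the minimal realization of the best tree [20] solves both problems in

$$n\,2^{O(\ell(b+1))} \tag{2}$$

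operations.

*Definition 1:* A code $D\subseteq\mathbb F^t$ is an *$\ell$-layer minor* of $C$ if there are subspaces $S_j\subseteq\mathbb F^\ell$, distinct coordinates $j_1,\dots,j_t$, and linear functionals $\varphi_1,\dots,\varphi_t$ on $\mathbb F^\ell$ such that

$$D=\big\{(\varphi_1(\omega_{j_1}),\dots,\varphi_t(\omega_{j_t})):\ \omega\in C^\ell,\ \omega_j\in S_j\text{ for all }j\big\}.$$

It is a *signed $\ell$-layer minor* if the same holds with $C^\ell$ replaced by $C^{\ell_1}\times(C^\perp)^{\ell_2}$, where $\ell_1+\ell_2=\ell$. □

With one layer, these operations are essentially shortening and puncturing. The word "signed" is used because a layer of $C^\perp$ can be traded for a layer of $C$ by using kernels with negative values (see Section VII).

## III. Preliminaries

A set $Y$ is *independent* if $r(Y)=|Y|$. An *information set* is an independent set of size $k$. A *shortened subcode* consists of all words of $C$ that vanish on a given set of coordinates. We use three published results.

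*Covering by Information Sets [21]:* If $|Y|\le g\,r(Y)$ for every $Y\subseteq E$, where $g$ is an integer, then $E$ is a union of $g$ information sets.

*Well-Linked Sets [22]:* If the branchwidth exceeds $m\ge2$, there is a set $U\subseteq E$ of size $m$ such that

$$\lambda(Y)\ge\min(|U\cap Y|,|U\setminus Y|)\qquad\text{for all }Y\subseteq E. \tag{3}$$

*Rank of a Mixed Matrix [23, Sec. 4.2]:* Let $Q$ be an $m\times m$ matrix over a field, and let the nonzero entries of the $m\times m$ matrix $\Lambda$ be distinct indeterminates. Then

$$\operatorname{rank}(Q+\Lambda)=\min\big\{\operatorname{rank}Q[X,Y]+2m-|X|-|Y|\big\}, \tag{4}$$

where the minimum is over row sets $X$ and column sets $Y$ with $\Lambda[X,Y]=0$.

## IV. Products and Two-Layer Minors

### A. Coupling Two Layers

Let $V$ be a subcode of $C$, and let $B=(B_j)_{j\in E}$ be an array of vectors in $\mathbb F^s$. For $j\in E$ and $\eta\in\mathbb F^s$, write $[j,\eta]$ for the linear map $x\mapsto x_j\eta$ from $V$ to $\mathbb F^s$. Define

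$$\mathcal S(V,B)=\operatorname{span}\{[j,B_j]:j\in E\},\qquad h(V,B)=\dim\mathcal S(V,B).$$

Since row rank equals column rank, $h(V,B)$ is also the dimension of the span of the componentwise products of the words of $V$ with the $s$ coordinate functions of $B$.

*Definition 2:* Let $I$ be an information set. For $j\in I$, let $G^j$ be the codeword that is 1 at $j$ and 0 elsewhere on $I$. Let $q_1,\dots,q_s$ be coordinates, not necessarily distinct. The array given by

$$B_j=(G^j_{q_1},\dots,G^j_{q_s})\ \text{ for } j\in I,\qquad B_j=0\ \text{ for } j\notin I,$$

is called a *probe* of dimension $s$ on $I$. □

The reason for this definition is as follows. Take two layers $x$ and $x'$, and impose $x'_j=\mu_jx_j$ for $j\in I$, with constants $\mu_j\in\mathbb F$. This determines $x'$ from $x$, and

$$(x'_{q_1},\dots,x'_{q_s})=\sum_{j}\mu_jx_jB_j. \tag{5}$$

Thus constraints on single symbols can implement any map in $\mathcal S(V,B)$.

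*Lemma 1:* Let $V$ be a shortened subcode of dimension $m$, let $B$ be a probe of dimension $s$, and let $0<\gamma\le1$. Suppose that

$$\min(m,s)\ge(3t/\gamma)^8\qquad\text{and}\qquad h(V,B)\ge\gamma ms .$$

Then every code of length $t$ is a two-layer minor of $C$.

*Proof:* See the Appendix. □

### B. Fibers

Fix an arbitrary array $B$ of vectors in $\mathbb F^s$.

*Definition 3:* The *fiber* of $V$ at $j$ is the subspace

$$T_j(V)=\{\eta\in\mathbb F^s:[j,\eta]\in\mathcal S(V,B)\}.$$

In particular, $T_j(V)=\mathbb F^s$ when $V$ vanishes at $j$. □

*Lemma 2:* The fibers have the following properties.

a) $B_j\in T_j(V)$.

b) If $V\subseteq V^+$, then $T_j(V^+)\subseteq T_j(V)$.

c) Let $a\in V^+$ have $a_i=1$, and let $V=\{x\in V^+:x_i=0\}$. Put $T=T_i(V^+)$. Then $\dim T=h(V^+,B)-h(V,B)$. Moreover, there is a linear map $\pi:\mathcal S(V,B)\to\mathbb F^s/T$ such that

$$\pi([j,\eta])=a_j\eta \bmod T\qquad\text{for all }j\in E,\ \eta\in T_j(V^+). \tag{6}$$

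*Proof:* Part a) is immediate. Restriction to $V$ maps $\mathcal S(V^+,B)$ onto $\mathcal S(V,B)$, which gives b).

In c), the linear maps on $V^+$ that vanish on $V$ are the maps $[i,\eta]$. So the kernel of the restriction is $\{[i,\eta]:\eta\in T\}$, and this gives the dimension. For $f\in\mathcal S(V,B)$, choose an extension $f^+\in\mathcal S(V^+,B)$ and put $\pi(f)=f^+(a)\bmod T$. By the description of the kernel, this does not depend on the extension. Taking $f^+=[j,\eta]$ gives (6). □

## V. Good Codes With Two Layers

The plan is to suppose that Lemma 1 never applies, so that the fibers are small. We then fix $V$ and use (6) for many words $a$ at once. This expresses most coordinates of all these words through the single small space $\mathcal S(V,B)$, and some sum of the words has low weight. We need two more lemmas.

*Lemma 3:* Let $C$ have relative distance at least $\delta$, and let $I$ be an information set. Suppose that $0<\zeta\le1$, $\zeta k\ge2\tau$, and $(4/\zeta)^{\tau+1}e^{-\delta s}<1$. Then there is a probe $B$ of dimension $s$ on $I$ such that every subspace of dimension at most $\tau$ contains $B_j$ for fewer than $\zeta k$ of the $j\in I$.

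*Proof:* Choose $q_1,\dots,q_s$ independently and uniformly. A nonempty sum of distinct words $G^j$ is a nonzero codeword, so it vanishes at all of them with probability at most $e^{-\delta s}$. Hence, for some choice, the fraction of $(\tau+1)$-subsets of $I$ whose vectors $B_j$ are dependent is at most $2^{\tau+1}e^{-\delta s}$. A subspace violating the conclusion would make this fraction at least $(\zeta/2)^{\tau+1}$, which is larger. □

*Lemma 4:* Let $1\le\kappa\le\sigma$. There is a random assignment that gives each $\kappa$-dimensional subspace $T\subseteq\mathbb F^\sigma$ a vector $\eta_T\in T$, a linear functional $u_T$ vanishing on $T$, and a color $\chi_T\in\{0,1,*\}$, such that

$$u_T(\eta_{T'})=1\iff\{\chi_T,\chi_{T'}\}=\{0,1\}.$$

For $T\ne T'$, this event has probability at least $1/64$.

*Proof:* Choose a uniform linear map $\Phi:\mathbb F^\sigma\to\mathbb F^\kappa$ and an independent uniform functional $\psi$ on $\mathbb F^\sigma$. Fix a nonzero $e_1\in\mathbb F^\kappa$. If $\Phi|_T$ is singular, put $\eta_T=0$, $u_T=0$, and $\chi_T=*$. Otherwise put

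$$\eta_T=(\Phi|_T)^{-1}e_1,\qquad u_T=\psi+\psi\circ(\Phi|_T)^{-1}\circ\Phi,\qquad\chi_T=\psi(\eta_T).$$

When neither color is $*$, we have $u_T(\eta_{T'})=\chi_{T'}+\chi_T$. This proves the equivalence.

Note that $\prod_{i\ge1}(1-2^{-i})>1/4$. Exposing $\Phi$ first on $T$ and then on a complement of $T\cap T'$ in $T'$, we see that both restrictions are invertible with probability at least $1/16$. Given this, $\eta_T=\eta_{T'}$ only if $e_1\in\Phi(T\cap T')$. That image is a uniformly distributed proper subspace of fixed dimension, so it contains $e_1$ with probability at most $1/2$. Finally, $\psi$ separates two distinct vectors with probability $1/2$. □

We can now prove the main theorem.

*Theorem 5:* There is an absolute constant $c$ with the following property. Let $C$ be a binary linear code of length $n$, rate at least $R$, and relative distance at least $\delta$. If $n\ge(2t/R\delta)^c$, then every binary linear code of length $t$ is a two-layer minor of $C$.

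*Proof:* Suppose that the conclusion fails.

*Step 1 (Normalization):* Choose a nonempty $X\subseteq E$ for which the subcode supported in $X$, regarded as a code of length $|X|$, has the largest rate. This code has rate at least $R$, relative distance at least $\delta$, and length at least $\delta n$. Its two-layer minors are two-layer minors of $C$. We replace $C$ by it, and keep the names $E$, $n$, and $k$.

The words vanishing on a set $Y$ form a space of dimension $k-r(Y)$, and by maximality this is at most $(k/n)(n-|Y|)$. Therefore

$$r(Y)\ge R|Y|\qquad\text{for all }Y\subseteq E. \tag{7}$$

Set

$$p=\lceil100t/R\delta\rceil,\qquad\varepsilon=\delta/14,\qquad g=\lceil1/R\rceil,$$
$$\tau=p^{46},\qquad s=p^{48},\qquad\sigma=gs\le p^{49},\qquad W=p^{816}.$$

By the choice of $c$, we may assume that $k$ exceeds any fixed power of $p$ that is needed below. By Lemma 1, every shortened subcode $V$ with $\dim V\ge W$ satisfies

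$$h(V,B')<p^{-5}s\dim V\qquad\text{for every probe $B'$ of dimension }s, \tag{8}$$

$$h(V,B')<p^{-101}W\dim V\qquad\text{for every probe $B'$ of dimension }W. \tag{9}$$

By (7), we can cover $E$ by $g$ information sets. On each of them, take the probe of dimension $s$ given by Lemma 3 with $\zeta=\varepsilon/g$. The lemma applies because $4/\zeta\le2p$ and $\delta s\ge100p\tau$. Concatenate these probes into one array $B$ of vectors in $\mathbb F^\sigma$. Projecting a subspace onto each of the $g$ blocks, we get

$$|\{j\in E:B_j\in T\}|\le\varepsilon n\qquad\text{whenever }\dim T\le\tau. \tag{10}$$

All fibers below are taken with respect to this $B$.

*Step 2 (Many Extensions of One Subcode):* Put $\theta=4\sigma/(\varepsilon W)$. Let $V^+$ be a subcode that does not vanish at a coordinate $i$, and let $V$ consist of its words that vanish at $i$. Call $(V^+,i)$ *regular* if

- (A) at most $\varepsilon n$ coordinates $j$ have $\dim T_j(V^+)<\dim T_i(V^+)$;
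- (B) $\dim T_i(V^+)\le\tau$;
- (C) at most $\theta n$ coordinates $j$ have $T_j(V^+)\ne T_j(V)$.

Draw $i_1,i_2,\dots$ independently and uniformly from $E$. Let $V^{(N)}$ consist of the codewords that vanish at $i_1,\dots,i_N$. Its dimension decreases from $k$ to 0 in steps of at most one. Let $V_m$ be the member of dimension $m$ in this chain. Independently choose $m$ uniformly from $\{W,\dots,2W-1\}$, and let $i$ be the coordinate that takes $V_{m+1}$ to $V_m$. We estimate the probability that $(V_{m+1},i)$ is regular.

Given $V_{m+1}$, the coordinate $i$ is uniform on its support. Order the support by fiber dimension, and recall that the fibers outside the support are the whole space. It follows that (A) holds with probability at least $\varepsilon$.

By Lemma 2 c), the dimensions in (B), summed over the $W$ values of $m$, total at most $h(V_{2W},B)$. Applying (8) to each block bounds this by $2p^{-5}W\sigma$. So (B) fails with probability at most $2p^{-5}\sigma/\tau\le\varepsilon/4$.

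By Lemma 2 b), each fiber changes at most $\sigma$ times along the chain. So (C) fails with probability at most $\sigma/(W\theta)=\varepsilon/4$.

We can therefore fix $m$ so that the pair is regular with probability at least $\varepsilon/2$.

Consider a sequence $(i_1,\dots,i_N)$ with $\dim V^{(N)}=m$. Call a position $\nu\le N$ regular if omitting it gives a subcode $V^+$ of dimension $m+1$ for which $(V^+,i_\nu)$ is regular. Let $\Gamma_N$ be the number of regular positions, with $\Gamma_N=0$ if $\dim V^{(N)}\ne m$. The event of the previous paragraph says that, for some $N$, the last position is regular. Since the sequence is exchangeable,

$$\sum_N\boldsymbol E[\Gamma_N/N]\ge\varepsilon/2 .$$

On the other hand, each new coordinate lowers a positive dimension with probability at least $\delta$, so

$$\sum_N\Pr[\dim V^{(N)}=m]\le1/\delta .$$

Hence some sequence has $\Gamma_N/N\ge\varepsilon\delta/2$. Fix it, and put $V=V^{(N)}$. Since $N\ge k-m\ge k/2$, it has at least $\varepsilon\delta k/4$ regular positions.

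For each regular position $\nu$, choose a codeword $a$ that is 1 at $i_\nu$ and 0 at the other members of the sequence. These words are linearly independent. Put

$$V_a=V+\langle a\rangle,\qquad T_a=T_{i_\nu}(V_a),\qquad N_a=\{j:T_j(V_a)\ne T_j(V)\},$$

and let $\pi_a$ be the map of Lemma 2 c). By (B), we can keep a set $\mathcal A$ of at least $\varepsilon\delta k/(4(\tau+1))$ of these words for which $\dim T_a$ has a common value $\kappa_0\le\tau$. By (6),

$$\pi_a([j,\eta])=a_j\eta\bmod T_a\qquad\text{for }j\notin N_a,\ \eta\in T_j(V). \tag{11}$$

*Step 3 (The Sets $N_a$ Nearly Lie in One Small Set):* Put $M=\lceil\varepsilon/\theta\rceil\le W$ and $y=2MW/R$. We claim that there is a set $N_0$ with

$$|N_0|\le\varepsilon n\qquad\text{and}\qquad|N_a\setminus N_0|<y\ \text{ for all }a\in\mathcal A. \tag{12}$$

Choose $a^1,a^2,\dots\in\mathcal A$ for as long as the new set

$$P_\nu=N_{a^\nu}\setminus\bigcup_{\nu'<\nu}N_{a^{\nu'}}$$

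has at least $y$ elements. If fewer than $M$ words can be chosen, then the union of their sets $N_{a^\nu}$ satisfies (12), by (C). Suppose instead that $a^1,\dots,a^M$ are chosen. Then $\tilde V=V+\langle a^1,\dots,a^M\rangle$ is the shortened subcode obtained by omitting the corresponding $M$ positions, and $W\le\dim\tilde V\le3W$. We will contradict (9).

For $j\in P_\nu$, choose $\eta_j\in T_j(V)\setminus T_j(V_{a^\nu})$. Put $\eta_j=0$ at all other coordinates. Consider the linear functionals on $\operatorname{Hom}(V_{a^\nu},\mathbb F^\sigma)$ that vanish on $\mathcal S(V_{a^\nu},B)$. For each $j\in P_\nu$, a random one takes the value 1 on $[j,\eta_j]$ with probability $1/2$. Fix one, $\xi_\nu$, that does so on a subset $P'_\nu$ containing at least half of $P_\nu$, and define

$$f_\nu(j)=\xi_\nu([j,\eta_j]),\qquad j\in E.$$

Then $f_\nu=1$ on $P'_\nu$. If $\nu'>\nu$ and $j\in P_{\nu'}$, then $j\notin N_{a^\nu}$, so $\eta_j\in T_j(V_{a^\nu})$ and $f_\nu(j)=0$. Also, writing $\xi_\nu$ in coordinates gives

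$$f_\nu(j)=\sum_{u=1}^{\sigma}w^{\nu,u}_j\,(\eta_j)_u\qquad\text{for some words }w^{\nu,u}\in\tilde V. \tag{13}$$

By (7), $r(P'_\nu)\ge MW$. We can therefore choose sets $Y_\nu\subseteq P'_\nu$ of size $W$ whose union is independent. Extend this union to an information set, and take on it a probe $B'$ of dimension $W$ with independent uniform coordinates $q_1,\dots,q_W$.

The words $G^j$, $j\in Y_\nu$, span a subcode of dimension $W$. Fewer than $W$ coordinates leave some nonzero word of this subcode undetected, so each new coordinate raises the rank of $(B'_j)_{j\in Y_\nu}$ with probability at least $\delta$. Hence, for some choice of $B'$, these ranks sum over $\nu$ to at least $\delta MW$.

Now take the products of the $f_\nu$ with the coordinate functions of $B'$. On $Y_1,\dots,Y_M$ they form a block triangular matrix whose diagonal blocks are the $(B'_j)_{j\in Y_\nu}$. So they span a space of dimension at least $\delta MW$. By (13), the same dimension is at most $\sigma h(\tilde V,B')$. Thus

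$$h(\tilde V,B')\ge\frac{\delta MW}{\sigma}\ge\frac{\delta\varepsilon^2}{4\sigma^2}W^2\ge3p^{-101}W^2 .$$

This contradicts (9) and proves (12).

*Step 4 (A Codeword of Low Weight):* Let $\kappa=\max(\kappa_0,1)$. If $\kappa_0=0$, enlarge each $T_a$ to an arbitrary line, which preserves (11). Call $j$ *usable* if $B_j\ne0$ and $\dim T_j(V)\ge\kappa$. For each usable $j$, fix a $\kappa$-dimensional subspace $T'_j$ with $B_j\in T'_j\subseteq T_j(V)$. By (10), (A), and Lemma 2 b), for each $a\in\mathcal A$ all but $2\varepsilon n$ coordinates are usable and have $T'_j\ne T_a$.

Run the experiment of Lemma 4 independently $L=\lceil64\ln(1/\varepsilon)\rceil$ times. Say that $a$ *covers* a usable $j$ if $u_{T_a}(\eta_{T'_j})=1$ in some run. Each $a$ leaves at most $3\varepsilon n$ coordinates uncovered in expectation. So we can fix the runs so that at least half of the words of $\mathcal A$ leave at most $6\varepsilon n$ coordinates uncovered.

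Among these words, keep a largest class $\mathcal A'$ for which the spaces $T_a$ receive the same sequence of $L$ colors. There are only $3^L\le3p^{71}$ sequences. This is the point at which the small size of the field matters. All words in $\mathcal A'$ cover the same set $J$. For each $j\in J$, there is one run $l(j)$ in which they all cover it.

Write $u^l_a$ and $\eta^l_j$ for the functional of $T_a$ and the vector of $T'_j$ in run $l$. For $a\in\mathcal A'$, define

$$\hat a_j=(u_a^{l(j)}\circ\pi_a)\big([j,\eta_j^{l(j)}]\big),\qquad j\in J.$$

By (11), $\hat a_j=a_j$ for all $j\in J\setminus N_a$. The vector $\hat a$ depends linearly on the $L$ functionals $u^l_a\circ\pi_a$ on $\mathcal S(V,B)$, through a map that does not involve $a$. So all the $\hat a$ lie in one space of dimension at most

$$\rho=2LW\sigma .$$

Both $\rho$ and $y$ are bounded by fixed powers of $p$, while $|\mathcal A'|\ge k/p^{O(1)}$. We may thus assume that $|\mathcal A'|>\rho$ and $(\rho+1)y<\delta n/2$.

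Some nonempty set of at most $\rho+1$ words of $\mathcal A'$ has $\sum\hat a=0$. The sum of these words is a nonzero codeword, since they are linearly independent. It vanishes on $J$ outside the union of their sets $N_a$. By (12), its weight is at most

$$6\varepsilon n+\varepsilon n+(\rho+1)y<\delta n .$$

This contradicts the minimum distance of $C$. □

## VI. Arbitrary Codes and Branchwidth

We now drop the assumptions on rate and distance. The idea is to use a logarithmic number of layers to compute over an extension field. Random weights then turn high connectivity into a good code, as they do in the familiar construction of codes from superconcentrators.

*Lemma 6:* Let $C$ have length $n$ and branchwidth greater than $17m$, where $m\ge1$. Put $e=\lceil5\log_2n\rceil+6$. Then $C$ has a signed $2e$-layer minor of length $16m$, dimension $m$, and minimum distance at least $4m$.

*Proof:* Let $[\,\mathrm{Id}\mid P\,]$ be a systematic generator matrix for $C$ on an information set $I$, and put

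$$A=\begin{pmatrix}0&P\\P^{T}&0\end{pmatrix}.$$

We have $r(Y)=|Y\cap I|+\operatorname{rank}P[I\setminus Y,Y\setminus I]$, and therefore $\operatorname{rank}A[Y,E\setminus Y]=\lambda(Y)$.

Let $q=2^e\ge64n^5$. For $x,y\in\mathrm{GF}(q)^E$, the equation $y=Ax$ says exactly that $(x_I,y_{E\setminus I})$ and $(y_I,x_{E\setminus I})$ lie in the $\mathrm{GF}(q)$-spans of $C$ and $C^\perp$, respectively. Its solutions are thus $e$ layers of $C$ and $e$ layers of $C^\perp$, with symbol $(x_j,y_j)$ at $j$.

Take a set $U$ of size $17m$ satisfying (3). Split it into $U_1$ and $U_2$, of sizes $m$ and $16m$. Choose $\alpha_j$ for $j\in E$ and $d_j$ for $j\in U_1$ independently and uniformly in $\mathrm{GF}(q)$. Impose

$$y_j+\alpha_jx_j\in\{0,d_j\}\ \text{ for } j\in U_1,\qquad y_j+\alpha_jx_j=0\ \text{ for } j\notin U_1.$$

These are $\mathbb F$-linear constraints on single symbols. With $\Lambda=\operatorname{diag}(\alpha_j)$, they say that

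$$(A+\Lambda)x=d^K\qquad\text{for some }K\subseteq U_1, \tag{14}$$

where $d^K$ equals $d_j$ on $K$ and 0 elsewhere. The matrix $A+\Lambda$ is singular with probability at most $n/q$.

Fix $K\subseteq U_1$ and $J\subseteq U_2$ with $|K|=|J|=w\ge1$. We bound the probability that (14), for this $K$, has a solution vanishing on $J$. Let

$$H=(A+\Lambda)[E\setminus K,\ E\setminus J].$$

First regard the $\alpha_j$ as indeterminates. The pairs in (4) are the disjoint sets $X\subseteq E\setminus K$ and $Y\subseteq E\setminus J$. Extend such a pair to a partition $(X',Y')$ of $E$ with $J\subseteq X'$ and $K\subseteq Y'$. Then, by (3),

$$\operatorname{rank}A[X,Y]\ge\lambda(X')-(n-|X|-|Y|)\ge w-n+|X|+|Y|.$$

So (4) gives $\operatorname{rank}H\ge n-w$, and $H$ is nonsingular.

Now substitute the random values one at a time. Each $\alpha_j$ occurs in at most one entry of $H$. Its substitution therefore lowers the rank by at most one, and does so for at most one value. Hence the final nullity of $H$ is at least $w/2$ with probability at most $(n/q)^{w/2}$.

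If a solution of (14) vanishes on $J$, its restriction to $E\setminus J$ lies in the kernel of $H$. So $d^K$ lies in a subspace, determined by $\Lambda$, whose dimension is at most the nullity. When the nullity is less than $w/2$, this has probability at most $q^{-w/2}$.

Summing over $K$ and $J$, the total probability of failure is at most

$$\frac nq+\sum_{w\ge1}2n^{2w}(n/q)^{w/2}\le\frac1{64}+\frac27<1 .$$

Fix a successful choice. Each $K$ now gives a unique solution $x^K$. If $K\ne\emptyset$, this solution has fewer than $|K|$ zeros on $U_2$, and so has at least $15m$ nonzero entries there.

Finally, choose independent uniform $\mathbb F$-linear functionals $\varphi_j:\mathrm{GF}(q)\to\mathbb F$, and read out $(\varphi_j(x_j))_{j\in U_2}$. For $K\ne\emptyset$, Hoeffding's inequality shows that the word read from $x^K$ has weight less than $4m$ with probability at most $\exp(-2(3.5m)^2/15m)<2^{-m}$. Some choice therefore works for all nonempty $K$. □

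*Theorem 7:* There is an absolute constant $c'$ with the following property. Let $C$ be a binary linear code of length $n$ and branchwidth at least $(2t)^{c'}$. Then every binary linear code of length $t$ is a signed $\ell(n)$-layer minor of $C$, where

$$\ell(n)=4\lceil5\log_2n\rceil+24 .$$

*Proof:* Apply Lemma 6 with $m=\lceil(128t)^c\rceil$, which is possible for suitable $c'$. This gives a code $C'$ of rate $1/16$ and relative distance at least $1/4$. By Theorem 5, every code of length $t$ is a two-layer minor of $C'$.

Realize the two layers of $C'$ by separate groups of $2e$ layers. Each bit of $C'$ is a linear functional of one symbol of its group. So the constraints and readouts on the two layers of $C'$ are constraints and readouts on single symbols of the $4e$ layers. □

## VII. Complexity Issues

In [2], the work of building an algorithm is done once per code and is not charged to its later uses. We model this by Boolean circuits that may depend arbitrarily on the code. The input consists of the kernels, given as tables of nonnegative integers of $2(n+\ell)$ bits each. We call an increasing sequence of lengths $n_1,n_2,\dots$ *polynomially dense* if $n_{i+1}\le n_i^{O(1)}$.

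### A. Two Layers

*Corollary 8:* There is an absolute $\varepsilon_0>0$ such that the following holds for every family of binary linear codes with polynomially dense lengths $n$, and with rate and relative distance at least $n^{-\varepsilon_0}$ for all large $n$.

a) Two-layer ML decoding has no polynomial-size circuits unless $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$, even for kernels with values in $\{0,1,2\}$.

b) Two-layer marginalization has no polynomial-size circuits unless $\#\mathrm P\subseteq\mathrm{FP}/\mathrm{poly}$.

*Proof:* Take $\varepsilon_0=1/(4c)$. Then Theorem 5 applies whenever $2t\le n^{1/2c}$. For each $v$, the family thus contains a code of length $v^{O(1)}$ that has the cut code of the complete graph on $v$ vertices as a two-layer minor. Fix this minor.

Given a graph $G$ on the same vertices, let $X_j$ be the indicator function of $S_j$. At each readout coordinate $j_i$ that corresponds to an edge of $G$, multiply it by $z^{\varphi_i(\omega_{j_i})}$.

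For $z=2$, an ML solution gives a maximum cut of $G$, and finding one is NP-hard [24]. This proves a).

The readout is linear, so all cuts have equally many preimages. Hence $Z$ is a fixed positive multiple of

$$\sum_{\text{cuts}}z^{\text{number of edges of $G$ in the cut}}. \tag{15}$$

For $z=2^v$, the digits of (15) in base $z$ count the cuts of each size. Counting maximum cuts is #P-hard [25]. This proves b). □

### B. A Converse for All Codes

We use the following hypothesis, which asks for much less than a fully exponential lower bound.

*Hypothesis H:* For some $\alpha>0$ and all large $v$, circuits that count the maximum cuts of $v$-vertex graphs have size at least $2^{v^\alpha}$.

*Corollary 9:* Assume Hypothesis H. There is an $\alpha'>0$ such that, for every binary linear code of length $n$ and sufficiently large branchwidth $b$, marginalization with $\ell(n)$ layers needs circuits of size at least

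$$2^{b^{\alpha'}}/n^{O(1)} .$$

Consequently, a family of codes has circuits of size $2^{(\log n)^{O(1)}}$ for this problem iff its branchwidth is $(\log n)^{O(1)}$. In that case, the junction tree algorithm already achieves this size.

*Proof:* By Theorem 7, the cut code of a complete graph on $v=b^{\Omega(1)}$ vertices is a signed $\ell(n)$-layer minor. Form the kernels used for (15), with $z=2^v$. In each layer of $C^\perp$, substitute the identity

$$1(x\in C^\perp)=\frac1{|C|}\sum_{x'\in C}\prod_{j}(-1)^{x_jx'_j}.$$

This replaces each kernel by its Hadamard transform in those layers, and multiplies the total by a known constant. We obtain an instance of (1) over $C^{\ell(n)}$ whose kernels are signed integers of magnitude at most $2^{\ell(n)+v}$.

To remove the signs, add a parameter $u$ to every entry of every kernel. The total $Z$ is then a polynomial in $u$ of degree at most $n$. Evaluate it at $n+1$ consecutive integers starting from $2^{\ell(n)+v}$, and interpolate to $u=0$.

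The tables have size $2^{\ell(n)}=n^{O(1)}$. So $n+1$ copies of a marginalization circuit, together with $n^{O(1)}$ further gates, count maximum cuts on $v$ vertices. Hypothesis H gives the lower bound, and (2) gives the upper bound. □

## VIII. Examples

*Example 2: Two Users With One Code:* Suppose that two users employ the same code on a memoryless multiple-access channel. Optimal joint decoding is then the two-layer problem. So is the decoding of a single user's code over $\mathrm{GF}(4)$ that has a binary parity-check matrix. The proof of Corollary 8 a) uses only finitely many kernels. After scaling them and adding outputs to normalize, they become the likelihoods of one fixed channel with four inputs. On this channel, every asymptotically good family with polynomially dense lengths is hard to decode. □

*Example 3: BCH Codes:* The primitive binary BCH code of length $n$ and designed distance $\lfloor n/\log_2(n+1)\rfloor$ has rate at least $1/2$. These codes are not asymptotically good, but their relative distance exceeds $n^{-\varepsilon_0}$ for large $n$. Corollary 8 applies to them. □

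*Example 4: The Grid Revisited:* The codes of Example 1 have branchwidth of order $\sqrt n$. Under Hypothesis H, marginalization with $\ell(n)$ layers needs circuits of size $2^{n^{\Omega(1)}}$, although one layer takes polynomial time. Thus Corollary 9 would be false without interleaving. □

## IX. Conclusion

We have shown that two layers of any good binary linear code simulate all codes of polynomially smaller length. We have also shown that, with logarithmically many layers and signed kernels, large branchwidth is enough. Under Hypothesis H, this gives a converse to the GDL for each individual code. With $\ell(n)$ layers, the cost of the best junction tree is at most quasi-polynomial in the cost of any other method, however much preprocessing that method uses.

Two questions remain. We do not know whether two layers suffice in Theorem 7. We also do not know whether Corollary 8 holds for a single layer. Our proof does not settle this, because it keeps the probe fixed in one layer while the subcode varies in the other.

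## Appendix
## Proof of Lemma 1

Put $t_1=2t^2$. A code $D$ of length $t$ is defined by at most $t$ parity checks. Introduce variables for the partial sums of each check. Then $D$ is the projection, onto $t$ of the variables, of the solutions of a system with at most $t_1$ variables and at most $t_1$ checks, each of weight at most 3.

Choose $m$ coordinates on which $V$ projects bijectively, and use their values as coordinates for $V$. Then $\mathcal S=\mathcal S(V,B)$ is a space of $s\times m$ matrices. Regard each entry as a linear functional on $\mathcal S$. Call an entry of a submatrix *free* if it is not in the span of the other entries of that submatrix. In that case, some member of $\mathcal S$ is 1 at this entry and 0 on the rest of the submatrix. By addition, every pattern supported on the free entries is the restriction of a member of $\mathcal S$.

Let $z=\lceil2(2t_1/\gamma)^4\rceil$. The hypothesis gives $z\le\gamma\min(m,s)/4$. Let $\phi$ be the expected fraction of free entries in a random $z\times z$ submatrix.

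Order the rows and columns at random. Then $\dim\mathcal S$ is the number of entries that are not in the span of the lexicographically earlier ones. If the entry $(i,j)$ is of this kind and $i,j\ge z$, then it is free in the contiguous $z\times z$ submatrix ending at $(i,j)$. That submatrix is uniformly distributed, so

$$\gamma ms\le z(m+s)+\phi ms .$$

Thus $\phi\ge\gamma/2$. Fix a $z\times z$ submatrix with at least $\gamma z^2/2$ free entries. Call a row and a column of it *adjacent* if their entry is free.

We now use dependent random choice [19]. Pick four of the rows independently and uniformly, and let $K$ be the set of columns adjacent to all four. By convexity,

$$\boldsymbol E|K|\ge(\gamma/2)^4z\ge t_1+1 .$$

Call a nonempty set of at most three columns *bad* if it has fewer than $t_1$ common neighbors. The expected number of bad subsets of $K$ is at most $z^3(t_1/z)^4\le1$. Delete one column from each bad subset. For some choice of the rows, this leaves $t_1$ columns with no bad subset.

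Assign the variables of the system to distinct columns among these. Assign the checks, one at a time, to distinct rows, each adjacent to the columns of all its variables. The matrix of the system is then supported on free entries, so some member of $\mathcal S$ agrees with it on the assigned rows and columns. Implement this member by (5).

In the first layer, set to zero the coordinates that define $V$, and the coordinates of the unassigned columns. In the second layer, set to zero the coordinates $q_i$ of the assigned rows. All these constraints concern single symbols. The first-layer bits at the assigned columns now range over exactly the solutions of the system. Reading out the $t$ original variables gives $D$. □
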